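# Second-Order Regret at First-Order Cost for Online Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order algorithms for online kernel regression attain the nearly optimal regret $O(\mu\|f\|_{\mathcal H}^2+\mathrm d_{\rm eff}(\mu)\ln T)$, where $\mathrm d_{\rm eff}$ is the effective dimension. Their known approximations need time per round and space at least quadratic in $\mathrm d_{\rm eff}$. We show that this cost is avoidable. On any sequence fixed in advance, the optimally tuned bound can be attained in expectation with the work of polylogarithmically many gradient steps per round.

For the Gaussian, Laplace and Matérn kernels on $\mathbb R^d$, this gives an average per-round time of $\tilde O(\min\{(C\ln dT)^d,\ d^2\mathrm d_{\rm eff}\})$ and a space of $\tilde O(d\,\mathrm d_{\rm eff})$. In fixed dimension the time is therefore polylogarithmic, however slowly the eigenvalues of the kernel matrix decay. A lower bound shows that the dependence of the space on $\mathrm d_{\rm eff}$ is nearly optimal. The main idea is that the ridge predictor may be frozen for long periods, provided that a one-dimensional learner corrects it along a single random direction.

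## 1 Introduction

In round $t=1,\dots,T$ of online kernel regression, a learner receives $x_t\in\mathbb R^d$, predicts $\hat y_t$ and then observes $y_t$. It competes with the functions in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $\kappa$. Its regret is

$$\mathrm{Reg}(f)=\sum_{t=1}^T(\hat y_t-y_t)^2-L(f),\qquad L(f)=\sum_{t=1}^T(f(x_t)-y_t)^2 .$$

Kernel online gradient descent makes one evaluation and one additive update per round, and has regret $O(\sqrt T)$. The second-order algorithms KAAR (Gammerman et al., 2004), kernel ridge regression (Zhdanov & Kalnishkan, 2013) and KONS (Calandriello et al., 2017a) adapt to the spectrum of the kernel matrix. They achieve

$$\mathrm{Reg}(f)=O\big(\mu\|f\|_{\mathcal H}^2+\mathrm d_{\rm eff}(\mu)\ln T\big).\tag{1}$$

For the best $\mu$ this is optimal up to logarithms (Jézéquel et al., 2019), but it costs $O(T^2)$ per round.

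Several algorithms reduce this cost by Nyström approximation. Pros-N-KONS (Calandriello et al., 2017b) restarts whenever its dictionary changes, which multiplies the regret by the dictionary size. PKAWV (Jézéquel et al., 2019) preserves (1), but revisits all past examples. Li & Liao (2023) asked whether (1) is compatible with $o(T)$ space and per-round time. Their algorithm NONS-ALD shows that it is if the eigenvalues decay exponentially, or polynomially with degree $p\ge10$. In the polynomial case its cost is about $\mathrm d_{\rm eff}^{10}$.

In every round, each of these algorithms updates a matrix of order at least $\mathrm d_{\rm eff}$. Even an ideal dictionary would leave a cost of $\mathrm d_{\rm eff}^2$. This suggests a stronger question: *Can the regret (1) be achieved with the work of a few gradient steps per round, and with space linear in the effective dimension?*

### 1.1 Main Results

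We answer this question affirmatively for explicit features and for the standard radial kernels. As in Li & Liao (2023), this summary regards $\|f\|_{\mathcal H}$ as a constant.

1. **Explicit features (Theorem 3.5).** The algorithm LRR-P attains (1) for the best $\mu$ in hindsight, without tuning. Its average time per round is that of $\tilde O(1)$ sparse gradient steps. The time bound has no term polynomial in the feature dimension or in $\mathrm d_{\rm eff}$.
2. **Radial kernels (Theorem 4.4).** In fixed dimension, the same regret is attained in polylogarithmic time per round on every sequence. Given an upper bound on $\mathrm d_{\rm eff}$, the variant SLRR-P also has time and space nearly linear in that bound in every dimension.
3. **Optimality of the space (Theorem 4.6).** Under polynomial decay of degree $p$, every learner with $S$ bits of memory has regret $\Omega(TS^{-p})$. SLRR-P attains this regret with $\tilde O(dS)$ stored numbers, down to the optimal regret $T^{1/(1+p)}$.

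| Algorithm | Kernel | Regret | Average time per round | Space |
|---|---|---|---|---|
| KONS | any | $O(R\ln T)$ | $O(T^2)$ | $O(T^2)$ |
| Pros-N-KONS | any | $\tilde O(R^{(3p+1)/(p+1)})$ | $\tilde O(R^{4p/(p+1)})$ | $\tilde O(R^{4p/(p+1)})$ |
| PKAWV | any | $O(R\ln T)$ | $\Omega(T)$ | $\Omega(T)$ |
| NONS-ALD, $p\ge10$ | any | $O(R\ln T)$ | $O(R^{10+2/p})$ | $O(R^{10+2/p})$ |
| **SLRR-P**, any $d$ | radial | $O(R)$ | $\tilde O(d^2R)$ | $\tilde O(dR)$ |
| **SLRR-P**, fixed $d$ | radial | $O(R)$ | $\tilde O(1)$ | $\tilde O(R)$ |

*Table 1. The eigenvalues satisfy $\lambda_i=O(Ti^{-p})$ with $p>1$, and $R=T^{1/(1+p)}$. The first four rows follow the accounting of Li & Liao (2023). Without any eigenvalue condition, the last two rows hold with $R=\sqrt T$.*

Our guarantees hold in expectation, for a sequence that does not depend on the learner's random choices. NONS-ALD is deterministic and applies to every kernel, so in these two respects it is more general.

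### 1.2 Technical Contributions

LRR-P recomputes a ridge predictor only $O(\mathrm d_{\rm eff}\ln T)$ times. Rare recomputation is familiar when the noise is stochastic (Abbasi-Yadkori et al., 2011; Calandriello et al., 2020). With adversarial labels, a frozen predictor can lose a constant in every round. Our first contribution is to show that a *one-dimensional* learner recovers all of this loss, up to a constant per recomputation. Its only feature is a random projection whose covariance is the inverse of the ridge matrix.

Each recomputation takes $\tilde O(T/\mu)$ stochastic steps on stored examples. The best $\mu$ is of order $\mathrm d_{\rm eff}$, up to logarithms, so all recomputations together take $\tilde O(T)$ steps.

Our second contribution concerns dimension reduction. A spectral approximation of the kernel matrix may bias the comparator, and with adversarial labels a bias is paid for at first order. We stack $O(\ln T)$ independent sketches, each of which corrects the error of the previous one. This gives an *unbiased* comparator from sketches of width linear in $\mathrm d_{\rm eff}$.

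## 2 Preliminary and Problem Setting

We write $\|z\|_A^2=z^\top Az$, and $\mathrm{clip}$ denotes projection onto $[-1,1]$. Arithmetic operations and elementary functions have unit cost. Upper bounds on space count stored numbers.

### 2.1 Effective Dimension

Assume $\kappa(x,x)\le1$. Let $K$ be the kernel matrix of $x_1,\dots,x_T$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Define

$$\mathrm d_{\rm eff}(\mu)=\mathrm{tr}\big(K(K+\mu I)^{-1}\big),\qquad \gamma(\mu)=\ln\det(I+K/\mu).$$

Comparing the two sums eigenvalue by eigenvalue gives

$$\mathrm d_{\rm eff}(\mu)\le\gamma(\mu)\le\min\Big\{\frac T\mu,\ \mathrm d_{\rm eff}(\mu)\Big(1+\ln\Big(1+\frac T\mu\Big)\Big)\Big\}.\tag{2}$$

We state our bounds with $\gamma$, so they imply bounds of the form (1).

### 2.2 Online Kernel Regression

The horizon $T\ge2$ is known, and labels are scaled so that $|y_t|\le1$. The sequence of examples is arbitrary but fixed before the game. It is revealed one round at a time.

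We call $\kappa$ *radial* if

$$\kappa(x,x')=\int_0^\infty e^{-a\|x-x'\|^2}\,\Lambda(da)$$

for a probability measure $\Lambda$ with a finite moment of some positive order. The Gaussian, Laplace, Matérn and rational quadratic kernels are radial. We rescale the instances so that the bandwidth is one, and assume a known bound $\|x_t\|\le\Delta$ with $\Delta\ge2$. Only $\ln\Delta$ enters our bounds.

## 3 Approximating Online Ridge Regression

In this section $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$ for an explicit map $\phi$ into $\mathbb R^D$, and comparators are vectors $\theta\in\mathbb R^D$. Write $\phi_t=\phi(x_t)$. Let $F$ bound the time needed to list the nonzero entries of $\phi(x)$, which is also the cost of one gradient step. Here $\tilde O$ hides powers of $\ln(TD)$.

For later use we assume only $\|\phi_t\|\le T$, and we put $\Gamma=\sum_t(1+\|\phi_t\|^2)$. If $\|\phi_t\|\le1$, then $\Gamma\le2T$.

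### 3.1 Algorithm

The rounds are divided into epochs $T_1,\dots,T_J$. Epoch $j$ uses a regularization parameter $\mu_j$. We consider two schedules: $\mu_j=j$, and $\mu_j=\mu$ for a constant $\mu\in[1,T]$.

The algorithm keeps a vector $w$ and a buffer of weighted instances. Their weighted feature vectors are the columns of a matrix $Z$. Neither $Z$ nor $A=\mu_jI+ZZ^\top$ is stored. A column is recomputed from its instance when it is needed.

Put $\epsilon=T^{-4}/100$ and $N=\lceil24\ln(40T^8)\rceil$. The routine $\mathrm{Solve}(A,b)$ returns a vector $z$ with $\|Az-b\|\le\epsilon$. A *probe* is the random vector

$$\xi=\mathrm{Solve}(A,W\zeta),\qquad W=[\sqrt{\mu_j}\,I,\ Z],$$

where $\zeta$ has independent uniform signs. Since $WW^\top=A$, a probe has covariance $A^{-1}$, up to the error of the solver.

We call the algorithm LRR-P, for Lazy Ridge Regression with a Probe.

**Algorithm 1 (LRR-P).** Start with $w=0$ and an empty buffer. For $j=1,2,\dots$:

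1. Draw independent probes $\xi_0,\xi_1,\dots,\xi_N$. Set $B=\emptyset$.
2. In the next round $t$, compute
$$u_t=\langle w,\phi_t\rangle,\quad \bar u_t=\mathrm{clip}(u_t),\quad a_t=\langle\xi_0,\phi_t\rangle,\quad \hat\tau_t=\frac4N\sum_{i=1}^N\langle\xi_i,\phi_t\rangle^2+4\epsilon^2T^2 .$$
3. If $t<T$ and $\hat\tau_t+\sum_{i\in B}\hat\tau_i\le1/32$, predict
$$\hat y_t=\mathrm{clip}(\bar u_t+c_t),\qquad c_t=\frac{a_t\sum_{i\in B}g_ia_i}{1/16+a_t^2+\sum_{i\in B}a_i^2}.$$
Then set $g_t=y_t-\bar u_t$, add $t$ to $B$, and return to step 2.
4. Otherwise predict $\hat y_t=\bar u_t$ and close the epoch $T_j=B\cup\{t\}$. Append $\phi_t$ to $Z$. If $B\neq\emptyset$, also append $\phi_i/\sqrt{\pi_i}$ for one $i\in B$, drawn with probability
$$\pi_i=\frac{\hat\tau_i}{2\sum_{l\in B}\hat\tau_l}+\frac{1+\|\phi_i\|^2}{2\sum_{l\in B}(1+\|\phi_l\|^2)} .$$
5. With $v=\sum_{i\in T_j}(y_i-u_i)\phi_i$ and $\rho=\mu_j/\mu_{j+1}$, set
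$$w\leftarrow\rho w+\mathrm{Solve}\big(\mu_{j+1}I+ZZ^\top,\ v+(1-\rho)ZZ^\top w\big).$$
6. If $\|w\|>3\sqrt T$, predict $0$ in all remaining rounds.

The set $B$ is not stored. Its sums are accumulated as the rounds arrive, and step 4 uses two weighted reservoir samplers and a fair coin. Vectors are kept in search trees, and the signs in $\zeta$ are drawn when first read. The vector $w$ is kept together with a scalar multiplier and its norm. Thus no step scans all $D$ coordinates.

### 3.2 Regret Bound

We begin with the cost of the linear systems.

**Lemma 3.1.** *Let $A=\mu I+ZZ^\top$, where $\mu\ge1$ and $Z$ has $n$ columns. For the right-hand sides $b$ in Algorithm 1, $\mathrm{Solve}(A,b)$ takes expected time $\tilde O(F(1+n+\|Z\|_{\rm F}^2/\mu))$. Its output has the form $(b-Z\beta)/\mu$.*

Within an epoch, let $A$ be the matrix at its start and let $\tau_t=\|\phi_t\|_{A^{-1}}^2$. Call the epoch *good* if $\tau_t\le\hat\tau_t\le12(\tau_t+\epsilon^2T^2)$ in all of its rounds. The price of freezing $w$ is governed by

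$$V=\Big\|\sum_{t\in B}g_t\phi_t\Big\|_{A^{-1}}^2,$$

which can be of order $|B|$. The next lemma is the key step: the corrections $c_t$ gain this amount back.

**Lemma 3.2.** *Given the previous epochs, an epoch is good with probability at least $1-T^{-7}/20$. Given also probes $\xi_1,\dots,\xi_N$ that make it good,*

$$\mathbb E\sum_{t\in B}(\hat y_t-y_t)^2\le\sum_{t\in B}g_t^2-2V+4 .$$

As a result, every epoch adds only a constant to the regret.

**Lemma 3.3.** *For every $\theta\in\mathbb R^D$, $\ \mathbb E\,\mathrm{Reg}(\theta)\le\|\theta\|^2\,\mathbb E\mu_{J+1}+10\,\mathbb EJ$.*

**Lemma 3.4.** *For every integer $j_0\ge1$, $\ \mathbb EJ\le j_0+1+1600\,\gamma(\mu_{j_0})$.*

**Theorem 3.5.** *LRR-P stores $O(\ln T)$ vectors in $\mathbb R^D$ and $O(J)$ instances. For every sequence and every $\theta\in\mathbb R^D$, the following hold.*

*(a) With $\mu_j=j$, the expected total time is $\tilde O(F\Gamma)$, and*

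$$\mathbb E\,\mathrm{Reg}(\theta)=O\Big((1+\|\theta\|^2)\min_{\mu\ge1}\{\mu+\gamma(\mu)\}\Big).$$

*(b) With $\mu_j=\mu$, the expected total time is $\tilde O\big(FT+F\Gamma(1+\gamma(\mu))/\mu\big)$, and*

$$\mathbb E\,\mathrm{Reg}(\theta)\le\mu\|\theta\|^2+O(1+\gamma(\mu)),\qquad \mathbb EJ=O(1+\gamma(\mu)).$$

### 3.3 Comparison with Previous Results

The forecaster of Vovk (2001) and Azoury & Warmuth (2001) has regret $\mu\|\theta\|^2+\gamma(\mu)$ at cost $O(D^2)$ per round. Part (b) keeps this bound up to the constant in the second term, which we have not optimized. Sketched Newton methods (Luo et al., 2016) pay for the rank of their sketch in every round. Jiang et al. (2023) maintain an approximate least-squares solution in input-sparsity time plus a term cubic in $D$. Their guarantee is a multiplicative approximation of the past loss, which does not yield (1).

Several components of LRR-P are borrowed. The buffer is a form of online leverage score sampling (Cohen et al., 2016; Calandriello et al., 2017a). Leverage scores are estimated by random projection, as in Spielman & Srivastava (2011). Probes are generated by solving a randomly perturbed system, as in Papandreou & Yuille (2010). To our knowledge, the use of a probe to cancel the cost of freezing is new.

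## 4 Approximating Kernel Ridge Regression

We now give radial kernels explicit features. In this section $\tilde O$ hides fixed powers of $\ln(dT\Delta)$ and constants that depend on $\Lambda$.

### 4.1 Sparse Kernel Mapping

The first lemma is classical in spirit. It combines the locality behind the fast Gauss transform (Greengard & Strain, 1991) with approximation by sums of Gaussians (Beylkin & Monzón, 2005).

**Lemma 4.1.** *For every radial kernel there is a data-independent map*

$$\psi(x)=\bigoplus_{l=1}^M\sqrt{\omega_l}\;v_{l1}(x)\otimes\dots\otimes v_{ld}(x),\qquad \omega_l\ge0,\quad\sum_l\omega_l\le1,\quad M=\tilde O(1),$$

*with $|\kappa(x,x')-\langle\psi(x),\psi(x')\rangle|\le T^{-2}$ whenever $\|x\|,\|x'\|\le\Delta$. Each $v_{lj}(x)$ is a unit vector with at most $k=O(\ln dT)$ nonzero entries. These entries and their $\tilde O(1)$-bit indices can be listed in time $\tilde O(1)$.*

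The map $\psi$ has at most $Mk^d$ nonzero entries, which suffices for small time in fixed dimension. Its dimension is huge, so we sketch it to control the space and to handle large $d$.

### 4.2 Algorithm

A random linear map $S$ is an *$s$-sketch* if, for all $u$ and $v$,

$$\mathbb E\langle Su,Sv\rangle=\langle u,v\rangle,\qquad \mathrm{Var}\langle Su,Sv\rangle\le\frac{\|u\|^2\|v\|^2}{8s}.$$

We use CountSketch (Charikar et al., 2002) and a sequential version of the recursive tensor sketch of Ahle et al. (2020).

**Lemma 4.2.** *For $1\le s\le2T$ there are two $s$-sketches, each stored in space $\tilde O(d)$ and with output dimension $\tilde O(ds)$. The first computes $S\psi(x)$ in time $\tilde O(dk^d)$ and the second in time $\tilde O(d^2s)$. Both use working space $\tilde O(ds)$.*

**Algorithm 2 (SLRR-P, Sketched LRR-P).** The input is $\mu,s\in[1,T]$.

1. Draw $m=\lceil\log_8(2T)\rceil$ independent $(s+1)$-sketches $S_1,\dots,S_m$ of the faster type.
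2. Run LRR-P with $\mu_j=\mu$ on the features $\phi(x)=\big(2^{-i/2}S_i\psi(x)\big)_{i=1}^m$.
3. If some $\|\phi(x_t)\|$ exceeds $T$, predict $0$ from that round on.

### 4.3 Theoretical Analysis

#### 4.3.1 Regret and computational complexity

A subscript $\psi$ or $\phi$ indicates that a quantity is computed from the corresponding features.

**Lemma 4.3.** *Suppose that $\mathrm d_{{\rm eff},\psi}(\mu)\le s+1$. For every vector $h$ there is a vector $\theta$, depending on the sketches, such that*

$$\mathbb E\|\theta\|^2\le3\|h\|^2,\qquad \mathbb EL_\phi(\theta)\le L_\psi(h)+\mu\|h\|^2 .$$

*Moreover, $\mathbb E\,\mathrm{tr}K_\phi\le T$, $\ \mathbb E\gamma_\phi(\mu)\le\gamma_\psi(\mu)$ and $\mathbb E[\gamma_\phi(\mu)\,\mathrm{tr}K_\phi]\le3T\gamma_\psi(\mu)$.*

**Theorem 4.4.** *Let $\kappa$ be radial. For an absolute constant $C$, every sequence and every $f\in\mathcal H$, the following hold.*

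*(a) LRR-P with features $\psi$ and schedule $\mu_j=j$ satisfies*

$$\mathbb E\,\mathrm{Reg}(f)=O\Big((1+\|f\|_{\mathcal H}^2)\min_{\mu\ge1}\{\mu+\gamma(\mu)\}\Big).$$

*Its expected average time per round is $\tilde O((C\ln dT)^d)$.*

*(b) If $\mathrm d_{\rm eff}(\mu)\le s$, then SLRR-P satisfies*

$$\mathbb E\,\mathrm{Reg}(f)\le4\mu\|f\|_{\mathcal H}^2+O(1+\gamma(\mu)).$$

*Its expected space is $\tilde O(ds)$, and its expected average time per round is*

$$\tilde O\Big(\big(1+\tfrac s\mu\big)\min\{(C\ln dT)^d,\ d^2s\}\Big).$$

For comparators of constant norm, the tuning in (1) balances $\mu$ against $\mathrm d_{\rm eff}(\mu)$. The factor $1+s/\mu$ is then constant.

**Corollary 4.5.** *Suppose that $\lambda_i=O(Ti^{-p})$ with $p>1$, or make no assumption and put $p=1$. For $1\le S\le T^{1/(1+p)}$, take $\mu=TS^{-p}$ and a suitable $s=\Theta(S)$. Then SLRR-P has*

$$\mathbb E\,\mathrm{Reg}(f)=O\big((1+\|f\|_{\mathcal H}^2)\,TS^{-p}\big),$$

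*with expected space $\tilde O(dS)$ and expected average time $\tilde O(\min\{(C\ln dT)^d,d^2S\})$ per round.*

#### 4.3.2 A lower bound on the space

**Theorem 4.6.** *Let $\kappa$ be a Gaussian or Matérn kernel on $\mathbb R$, and let $p\ge1$. Consider any learner that carries at most $S\ge1$ bits from one round to the next. It may use the round number, a free random string and unlimited computation. There are a sequence with $\lambda_i\le2Ti^{-p}$ and a function with $\|f\|_{\mathcal H}\le1$ such that*

$$\mathbb E\,\mathrm{Reg}(f)\ge\tfrac14\big\lfloor T(3S+1)^{-p}\big\rfloor .$$

The exponent of $S$ in Corollary 4.5 is therefore the right one. The lower bound counts bits and the upper bound counts numbers; we do not carry out a finite-precision analysis.

#### 4.3.3 Comparison with more results

For radial kernels in fixed dimension, Corollary 4.5 removes the condition $p\ge10$ of Li & Liao (2023). At $p=10$, their time and space are about $T^{0.93}$. Ours are $\tilde O(1)$ and $\tilde O(T^{1/11})$.

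Jézéquel et al. (2019) obtain polylogarithmic cost for the Gaussian kernel when both $d$ and $\Delta$ are fixed. In that case $\mathrm d_{\rm eff}$ is itself polylogarithmic. Their cost is quadratic in the number of features, as is that of the recent subspace methods of Rokhlin & Karapetyants (2026). Theorem 4.4 gives polylogarithmic time even when $\mathrm d_{\rm eff}$ is of order $\sqrt T$.

Lower bounds are known for solving ridge regression through kernel evaluations alone (Fernandez et al., 2019), and for hypotheses supported on a buffer (Li & Liao, 2024). They do not apply here. Our algorithms read the coordinates of the instances, and the buffer is used only to define the matrix $A$.

## 5 Conclusion

Against a sequence fixed in advance, the tuned regret of online ridge regression costs only polylogarithmically more time than gradient descent. For radial kernels in fixed dimension, the regret, the time and the space can all be nearly optimal at once.

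We have not treated adversaries that react to the predictions, or kernels given only as a black box. The optimal time in high dimension also remains open.

## A Proof of Lemma 3.1

If $n=0$, return $b/\mu$. Otherwise let $z_1,\dots,z_n$ be the columns of $Z$, and put $G=Z^\top Z+\mu I$ and $\beta^*=G^{-1}Z^\top b$. We use the randomized Gauss–Seidel method of Leventhal & Lewis (2010).

Start from $\beta=0$ and maintain $z=(b-Z\beta)/\mu$ through the sparse vector $Z\beta$. The residual $r=G(\beta^*-\beta)$ has entries $r_i=\mu(\langle z_i,z\rangle-\beta_i)$. A step draws $i$ with probability $G_{ii}/\mathrm{tr}\,G$ and adds $r_i/G_{ii}$ to $\beta_i$. It takes time $\tilde O(F)$.

The step decreases $\|\beta-\beta^*\|_G^2$ by $r_i^2/G_{ii}$. The expected decrease is

$$\frac{\|r\|^2}{\mathrm{tr}\,G}\ge\frac{\mu}{\mathrm{tr}\,G}\,\|\beta-\beta^*\|_G^2 .$$

Initially $\|\beta^*\|_G\le\|b\|$. Also $Az-b=Zr/\mu$, whose norm is at most $\mathrm{tr}\,G\cdot\|\beta-\beta^*\|_G$.

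After every $\lceil\mathrm{tr}\,G/\mu\rceil$ steps, test in time $\tilde O(nF)$ whether $\|Zr/\mu\|\le\epsilon$. By Markov's inequality, the first $l$ tests all fail with probability at most $e^{-l}(\mathrm{tr}\,G)^2\|b\|^2/\epsilon^2$.

The second term of $\pi_i$ ensures that

$$\|Z\|_{\rm F}^2\le2\Gamma\tag{3}$$

at all times. Hence $\mathrm{tr}\,G$ and $\|b\|$ are polynomial in $TD$, and the expected number of tests is $O(\ln TD)$. Finally, $\mathrm{tr}\,G/\mu=n+\|Z\|_{\rm F}^2/\mu$. ∎

## B Proof of Lemma 3.2

Condition on the previous epochs. For a probe $\xi$, let $\xi^*=A^{-1}W\zeta$ be its exact version. Since $A\succeq I$,

$$|\langle\xi-\xi^*,\phi_t\rangle|\le\epsilon T\le\frac1{100T}.\tag{4}$$

For fixed $z$, the variable $\langle\xi^*,z\rangle=\langle\zeta,W^\top A^{-1}z\rangle$ is a Rademacher sum. Its variance is $\|z\|_{A^{-1}}^2$, and its fourth moment is at most $3\|z\|_{A^{-1}}^4$.

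**The epoch is good with high probability.** The average of $N$ independent squares of a Rademacher sum lies between $1/2$ and $3/2$ times its variance, except with probability $2e^{-N/24}$ (Achlioptas, 2003). Apply this to $z=\phi_t$ for all $t\le T$. The total failure probability is at most $T^{-7}/20$. Outside the failure event, (4) and $(a+b)^2\le2a^2+2b^2$ give both inequalities in the definition of a good epoch.

**The gain of the correction.** Condition on probes $\xi_1,\dots,\xi_N$ that make the epoch good. Then $B$ and the numbers $g_t\in[-2,2]$ are fixed, $\sum_{t\in B}\tau_t\le1/32$, and the law of $\xi_0$ is unchanged. This is where we need the sequence to be fixed in advance. All sums below run over $B$.

The number $c_t$ is the prediction of the one-dimensional Vovk–Azoury–Warmuth forecaster with features $a_t$, labels $g_t$ and regularization $1/16$. Its regret bound (see Jézéquel et al., 2019, Proposition 1) states that for every real $\vartheta$,

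$$\sum(c_t-g_t)^2\le\sum g_t^2-2\vartheta\sum g_ta_t+\vartheta^2\Big(\frac1{16}+\sum a_t^2\Big)+4\ln\Big(1+16\sum a_t^2\Big).\tag{5}$$

Let $\alpha_t=\langle\xi_0^*,\phi_t\rangle$ and $H=\sum g_t\alpha_t$. Then $\mathbb E\alpha_t^2=\tau_t$ and $\mathbb EH^2=V$. By Cauchy–Schwarz and the fourth moment bound, $\mathbb E[H^2\alpha_t^2]\le3V\tau_t$.

Inequality (5) holds for each outcome, so we may take $\vartheta=4H$. By (4), $\sum a_t^2\le2\sum\alpha_t^2+2\cdot10^{-4}$, and

$$-2\vartheta\sum g_ta_t\le-8H^2+0.16|H|\le-7H^2+1,$$

$$\vartheta^2\Big(\frac1{16}+\sum a_t^2\Big)\le H^2\Big(2+32\sum\alpha_t^2\Big).$$

The expectations of these two terms add up to at most $-7V+1+2V+3V=-2V+1$. By Jensen's inequality, the last term of (5) has expectation at most $4\ln2.01<3$. Finally, clipping gives $(\hat y_t-y_t)^2\le(c_t-g_t)^2$. ∎

## C Proof of Lemma 3.3

The learner's total loss is at most $4T$, so we may assume $\|\theta\|\le2\sqrt T$. Let $w_j$ and $A_j$ be the values at the start of epoch $j$, and put $\Phi_j=\|\theta-w_j\|_{A_j}^2$.

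Fix $j$, condition on the previous epochs, and abbreviate $w=w_j$ and $A=A_j$. Let $e$ be the closing round. Let $A'=\mu_jI+ZZ^\top$ after step 4, and let $\delta=\mu_{j+1}-\mu_j$, so that $A_{j+1}=A'+\delta I$. Write $\hat L_j$ and $L_j(\theta)$ for the losses of the learner and of $\theta$ on $T_j$. Define

$$X=\sum_{t\in T_j}(u_t-y_t)^2-\|v\|_{A'^{-1}}^2 .$$

**Step 1: the learner's loss is at most $X$ plus a constant.** Write $v=v_B+(y_e-u_e)\phi_e$. Since $A'\succeq A+\phi_e\phi_e^\top$, Cauchy–Schwarz gives

$$\|v\|_{A'^{-1}}^2\le\|v_B\|_{A^{-1}}^2+(y_e-u_e)^2 .$$

We have $y_t-u_t=g_t+(\bar u_t-u_t)$. In a good epoch, therefore,

$$\|v_B\|_{A^{-1}}^2\le2V+2\sum_{t\in B}\tau_t\sum_{t\in B}(\bar u_t-u_t)^2\le2V+\sum_{t\in B}(\bar u_t-u_t)^2 .$$

Because $|y_t|\le1$, we also have $(u_t-y_t)^2\ge g_t^2+(\bar u_t-u_t)^2$. Hence $X\ge\sum_{t\in B}g_t^2-2V$. The closing round costs at most $4$, so Lemma 3.2 bounds the conditional mean of $\hat L_j-X$ by $8$ in a good epoch.

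In every epoch $\|w\|\le3\sqrt T$, so $\|v\|\le4T^{7/2}$ and $\hat L_j-X\le20T^7$. Including the epochs that are not good, we obtain

$$\mathbb E\hat L_j\le\mathbb EX+9.\tag{6}$$

**Step 2: $X$ telescopes.** Put $w^+=w+A'^{-1}v$. Expanding the squares gives the identity

$$X=L_j(\theta)+\Big[\|\theta-w\|_{A'}^2-\sum_{t\in T_j}\langle\theta-w,\phi_t\rangle^2\Big]-\|\theta-w^+\|_{A'}^2 .$$

Averaging over the draw in step 4 gives

$$\mathbb E[A'-A\mid\xi_1,\dots,\xi_N]=\sum_{t\in T_j}\phi_t\phi_t^\top .\tag{7}$$

So the bracket has mean $\Phi_j$.

The nonnegative quadratic $z\mapsto\|z-w^+\|_{A'}^2+\delta\|z\|^2$ has Hessian $2A_{j+1}$ and minimizer $w^\star=A_{j+1}^{-1}A'w^+$. Therefore

$$\|\theta-w^\star\|_{A_{j+1}}^2\le\|\theta-w^+\|_{A'}^2+\delta\|\theta\|^2 .$$

Step 5 returns $w_{j+1}=w^\star+A_{j+1}^{-1}r$ with $\|r\|\le\epsilon$. Since $\|w^\star\|\le\|w^+\|$, we have $\|\theta-w^\star\|\le9T^{7/2}$. Replacing $w^\star$ by $w_{j+1}$ thus increases the left side by at most $18\epsilon T^{7/2}+\epsilon^2\le1$. Together with (6),

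$$\mathbb E\big[\hat L_j-L_j(\theta)+\Phi_{j+1}\big]\le\Phi_j+\delta\|\theta\|^2+10 .$$

**Step 3: summation.** There are at most $T$ epochs, and whether epoch $j$ occurs is determined by the previous ones. Since $\Phi_1=\mu_1\|\theta\|^2$,

$$\mathbb E\Big[\sum_{j\le J}(\hat L_j-L_j(\theta))+\Phi_{J+1}\Big]\le\|\theta\|^2\,\mathbb E\mu_{J+1}+10\,\mathbb EJ .$$

If step 6 is triggered, then $\Phi_{J+1}\ge\|\theta-w_{J+1}\|^2\ge T$, which covers the loss in all remaining rounds. In every case, the expression in brackets is at least $\mathrm{Reg}(\theta)$. ∎

## D Proof of Lemma 3.4

Call an epoch *full* if it is good and ends before round $T$. In a full epoch the estimates $\hat\tau_t$ sum to more than $1/32$, so

$$\sum_{t\in T_j}\tau_t\ge\frac1{384}-\epsilon^2T^3\ge\frac1{400}.\tag{8}$$

Let $\mu=\mu_{j_0}$ and $\Psi=\ln\det(I+ZZ^\top/\mu)$. This potential never decreases. In an epoch $j\ge j_0$ we have $\mu I+ZZ^\top\preceq A$ at the start. So for either appended column $z$, the epoch increases $\Psi$ by at least $\ln(1+\|z\|_{A^{-1}}^2)$.

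Consider a full epoch $j\ge j_0$ with closing round $e$. By (8), one of two cases occurs.

- If $\tau_e\ge1/800$, the increase is at least $1/1600$.
- Otherwise $\sum_{i\in B}\tau_i\ge1/800$. The first term of $\pi_i$ gives $\tau_i/\pi_i\le1/16$. The increase, averaged over the draw in step 4, is at least
$$\sum_{i\in B}\pi_i\ln(1+\tau_i/\pi_i)\ge\frac12\sum_{i\in B}\tau_i\ge\frac1{1600}.$$

By (7), the final buffer satisfies $\mathbb E\,ZZ^\top\preceq\sum_t\phi_t\phi_t^\top$. Concavity and monotonicity of $\ln\det$ give $\mathbb E\Psi\le\gamma(\mu)$ at the end. The expected number of full epochs with $j\ge j_0$ is therefore at most $1600\gamma(\mu)$.

The other epochs are the first $j_0-1$, the one that ends in round $T$, and those that are not good. The last group has expected size at most one. ∎

## E Proof of Theorem 3.5

The bounds on the regret and on $J$ follow from Lemmas 3.3 and 3.4. Take $j_0=\lceil\mu\rceil$ in (a) and $j_0=1$ in (b).

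Steps 2 and 3 cost $\tilde O(F)$ per round. Epoch $j$ makes $N+2$ calls to Solve, with at most $2j$ columns. By Lemma 3.1 and (3), the expected total time is

$$\tilde O(F)\cdot\mathbb E\Big[T+\sum_{j\le J}\Big(j+\frac\Gamma{\mu_j}\Big)\Big].$$

Suppose that all epochs are good. In epoch $i$ we have $\tau_t\le\|\phi_t\|^2/\mu_i$, so (8) gives $\sum_{i<j}\mu_i\le400\Gamma$ for all $j\le J$. Both schedules satisfy $\sum_{i<j}\mu_i\ge(j-1)\mu_j/2$ and $\mu_j\le T\le\Gamma$. Thus $j\le801\,\Gamma/\mu_j$.

Some epoch fails to be good with probability at most $T^{-6}$, and always $\sum_{j\le J}j\le T^2$. The expected time is therefore

$$\tilde O\Big(FT+F\Gamma\,\mathbb E\sum_{j\le J}\frac1{\mu_j}\Big).$$

The last sum is at most $1+\ln T$ in (a), and equals $J/\mu$ in (b). ∎

## F Proof of Lemma 4.1

Put $\delta=T^{-2}/4$. We make four approximations, each with error at most $\delta$.

**Reduction to finitely many Gaussians.** By the moment condition, $\Lambda$ has mass at most $\delta$ above some $a_{\max}=\delta^{-O(1)}$. Discard this mass. Move the mass below $\delta/(4\Delta^2)$ to $a=0$. Cover the rest by $O(\ln(T\Delta))$ intervals $(a_0,2a_0]$. On such an interval, for $z\ge0$,

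$$e^{-az}=e^{-2a_0z}\sum_{i\ge0}\frac{((2a_0-a)z)^i}{i!}.$$

The terms with $i\ge n$ sum to at most $e^{-2a_0z}\sum_{i\ge n}2^{-i}(2a_0z)^i/i!\le2^{-n}$.

By Carathéodory's theorem, a positive measure with at most $n$ atoms in $[a_0,2a_0]$ matches the moments of order less than $n$ of the restriction of $\Lambda$. Use it with $n=\lceil\log_2(2/\delta)\rceil$ on each interval. This leaves $M=\tilde O(1)$ Gaussians with total weight at most one. Their scales and weights do not depend on the data, and we regard them as part of the description of the algorithm.

**One coordinate.** For $P\ge2$ and $u\in\mathbb R$, define

$$\bar v(u)_i=\Big(\frac2{\pi P^2}\Big)^{1/4}e^{-(u-i/P)^2},\qquad i\in\mathbb Z .$$

Completing the square and applying Poisson summation gives

$$\langle\bar v(u),\bar v(u')\rangle=e^{-(u-u')^2/2}\sum_{l\in\mathbb Z}e^{-\pi^2l^2P^2/2}\cos(\pi lP(u+u'))=e^{-(u-u')^2/2}+O(e^{-P^2}).$$

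Keep only the at most $2P^2+1$ entries with $|u-i/P|\le P$. The discarded part has norm $O(e^{-P^2})$. Normalize the result to a unit vector $v(u)$. The error of the inner product remains $O(e^{-P^2})$.

**All coordinates.** For the Gaussian of scale $a$, use the tensor product of the vectors $v(\sqrt{2a}\,x^{(j)})$ over the coordinates $j$. All factors of the inner product lie in $[-1,1]$, so the error is $O(de^{-P^2})$. This is at most $\delta$ for some $P^2=O(\ln dT)$. All indices are at most $P(\sqrt{4a_{\max}}\,\Delta+P)$ in absolute value. ∎

## G Proof of Lemma 4.2

A CountSketch $S$ with $r$ rows has a single entry $\pm1$ in each column. The rows of these entries are uniform and pairwise independent. The signs are uniform, four-wise independent, and independent of the rows. We take $r$ to be a power of two and use polynomial hash functions over a binary field.

For any matrix $Q$, the variable $\langle S^\top S-I,Q\rangle$ has mean zero and second moment

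$$\frac1r\sum_{a<b}(Q_{ab}+Q_{ba})^2\le\frac2r\|Q\|_{\rm F}^2 .$$

Take $Q=UV^\top$ for two matrices of the same shape. Then

$$\mathbb E\langle SU,SV\rangle=\langle U,V\rangle,\qquad\mathrm{Var}\langle SU,SV\rangle\le\frac2r\|U\|_{\rm F}^2\|V\|_{\rm F}^2.\tag{9}$$

**First type.** Apply one CountSketch with $r\ge16s$ rows directly to $\psi(x)$, enumerating its nonzero entries one at a time.

**Second type.** For each summand of $\psi$, use independent CountSketches $S^{(1)},\dots,S^{(d)}$ with $r\ge32ds$ rows. Set $z_0=1$ and $z_j=S^{(j)}(z_{j-1}\otimes v_{lj}(x))$, and output $\sqrt{\omega_l}\,z_d$. This takes time $\tilde O(dkr)$. As a linear map, it is the composition of the maps $S^{(j)}\otimes I$.

Let $U_j$ and $V_j$ be the images of arbitrary tensors $U$ and $V$ after $j$ of these maps. By (9), $\langle U_j,V_j\rangle$ is a martingale. Also $\mathbb E\|U_j\|^4\le(1+2/r)^j\|U\|^4$, and likewise for $V$. Summing the variances of the increments and using Cauchy–Schwarz,

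$$\mathrm{Var}\langle U_d,V_d\rangle\le\big((1+2/r)^d-1\big)\|U\|^2\|V\|^2\le\frac{\|U\|^2\|V\|^2}{8s}.$$

A direct sum of independent $s$-sketches is again an $s$-sketch. ∎

## H Proof of Lemma 4.3

In this proof, $K$, $\mathrm d_{\rm eff}$ and $\gamma$ refer to $\psi$ and to the given $\mu$. Let $X$ be the matrix with rows $\psi(x_t)^\top$, so that $K=XX^\top$. Put $G=K+\mu I$.

**The comparator.** Starting from $h_1=h$, define

$$e_i=X(S_i^\top S_i-I)h_i,\qquad h_{i+1}=-X^\top G^{-1}e_i,\qquad\theta=(2^{i/2}S_ih_i)_{i=1}^m .$$

Given $S_1,\dots,S_{i-1}$, the vector $e_i$ has mean zero. Applying the variance bound to $X^\top b$ and $h_i$ for every $b\in\mathbb R^T$ shows that its covariance is at most $\|h_i\|^2K/(8(s+1))$. Hence

$$\mathbb E\|e_i\|_{G^{-1}}^2\le\tfrac18\mathbb E\|h_i\|^2,\qquad\mathbb E\|e_i\|^2\le\tfrac T8\,\mathbb E\|h_i\|^2 .$$

Since $\|h_{i+1}\|^2\le\|e_i\|_{G^{-1}}^2$, we get $\mathbb E\|h_i\|^2\le8^{1-i}\|h\|^2$. Thus $\mathbb E\|\theta\|^2\le\sum_i2^i8^{1-i}\|h\|^2\le3\|h\|^2$.

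Using $I-KG^{-1}=\mu G^{-1}$, the vector of predictions of $\theta$ is

$$\sum_{i=1}^m(Xh_i+e_i)=Xh+\sum_{i<m}\mu G^{-1}e_i+e_m .$$

The terms after $Xh$ are martingale differences, and the labels are fixed. So all cross terms vanish in expectation. Since $\|\mu G^{-1}e_i\|^2\le\mu\|e_i\|_{G^{-1}}^2$,

$$\mathbb EL_\phi(\theta)\le L_\psi(h)+\Big(\frac\mu7+T8^{-m}\Big)\|h\|^2\le L_\psi(h)+\mu\|h\|^2 .$$

**The remaining claims.** We have $\mathbb EK_\phi\preceq K$. This gives the bound on the trace and, by concavity, the bound on $\mathbb E\gamma_\phi$. The tangent inequality for $\ln\det$ gives

$$\gamma_\phi\le\gamma+\mathrm{tr}(G^{-1}K_\phi).$$

For fixed $Q\succeq0$, the variable $\mathrm{tr}(QK_\phi)$ is a nonnegative combination of terms $\|S_iu\|^2$. Each such term has $L_2$ norm at most $\sqrt2$ times its mean. By Minkowski's inequality, $\mathrm{tr}(QK_\phi)$ has $L_2$ norm at most $\sqrt2\,\mathrm{tr}(QK)$. Apply this with $Q=G^{-1}$ and $Q=I$. Cauchy–Schwarz then gives

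$$\mathbb E[\gamma_\phi\,\mathrm{tr}K_\phi]\le T\gamma+2T\mathrm d_{\rm eff}\le3T\gamma .\qquad∎$$

## I Proofs of Theorem 4.4 and Corollary 4.5

**Passing from $\kappa$ to $\psi$.** Lemma 4.1 gives $\|K-K_\psi\|\le1/T$. For $\mu\ge1$, Weyl's inequality shows that $\gamma(\mu)$ and $\mathrm d_{\rm eff}(\mu)$ each change by at most one when $K$ is replaced by $K_\psi$.

For the label vector $y$ and any $\lambda\ge1$,

$$\min_{f\in\mathcal H}\{L(f)+\lambda\|f\|_{\mathcal H}^2\}=\lambda\,y^\top(K+\lambda I)^{-1}y .$$

This changes by at most $\|y\|^2\|K-K_\psi\|/\lambda\le1$. Each claimed regret bound is equivalent to bounding the learner's expected loss by such a minimum plus a term that does not involve $f$. It therefore suffices to prove the bounds for the kernel defined by $\psi$.

**Part (a).** Apply Theorem 3.5(a) with $\Gamma\le2T$, $F=\tilde O(dk^d)$ and $\ln D=\tilde O(d)$. Powers of $d$ are absorbed into $C^d$.

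**Part (b).** Since $\mathbb E\,\mathrm{tr}K_\phi\le T$, step 3 of Algorithm 2 is triggered with probability at most $1/T$. This event contributes at most $4$ to the expected loss. On its complement, condition on the sketches and apply Theorem 3.5(b) to the vector $\theta$ of Lemma 4.3. The resulting bound on the loss is nonnegative, so

$$\mathbb E\sum_t(\hat y_t-y_t)^2\le\mathbb E\big[L_\phi(\theta)+\mu\|\theta\|^2+O(1+\gamma_\phi)\big]\le L_\psi(h)+4\mu\|h\|^2+O(1+\gamma_\psi).$$

For the costs, note that a run stopped by step 3 is a prefix of the run in which the remaining features are zero. That replacement increases neither $\Gamma$ nor $\gamma_\phi$.

We have $\Gamma=T+\mathrm{tr}K_\phi$. Lemma 4.3 and (2) give $\mathbb E[\Gamma(1+\gamma_\phi)]=\tilde O(Ts)$. The expected total time is therefore $\tilde O(FT(1+s/\mu))$, with $F$ given by Lemma 4.2. The space consists of $O(\ln T)$ vectors of dimension $\tilde O(ds)$ and, in expectation, $\tilde O(s)$ instances. ∎

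**Corollary 4.5.** For $p>1$ and $\lambda_i\le cTi^{-p}$,

$$\gamma(\mu)\le\int_0^\infty\ln\Big(1+\frac{cT}{\mu z^p}\Big)dz=O\big((T/\mu)^{1/p}\big).$$

For $p=1$, use (2). In both cases $\mathrm d_{\rm eff}(\mu)\le\gamma(\mu)=O(S)$. Also $S\le\mu$, so $s/\mu=O(1)$. Apply Theorem 4.4(b). ∎

## J Proof of Theorem 4.6

Let $m=3S$ and $n=\lfloor T(m+1)^{-p}\rfloor$. Choose equally spaced points $z_0,\dots,z_m\in\mathbb R$. The kernel decays at least exponentially. For a large enough constant spacing, Gershgorin's theorem places the eigenvalues of their kernel matrix $G$ in $[1/2,3/2]$.

Draw independent uniform signs $b_1,\dots,b_m$. Give $z_i$ the label $b_i/\sqrt{2m}$, and give $z_0$ the label $0$. The minimum-norm interpolant $f$ of these labels satisfies $\|f\|_{\mathcal H}^2\le\|G^{-1}\|/2\le1$.

The sequence makes $n$ passes through $z_1,\dots,z_m$ and then repeats $z_0$ until round $T$. Thus $L(f)=0$. Let $Q$ be the diagonal matrix of multiplicities. The nonzero eigenvalues of $K$ are those of $Q^{1/2}GQ^{1/2}\preceq\frac32Q$. Hence $\lambda_i\le\frac32n\le2Ti^{-p}$ for $2\le i\le m+1$. Later eigenvalues vanish, and $\lambda_1\le\mathrm{tr}K=T$.

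Fix the learner's random string and one pass. Let $W$ be the learner's memory at the start of the pass. The prediction at $z_i$ is a function of $W$ and $b_{<i}$. With $\rho_i=\mathbb E[b_i\mid W,b_{<i}]$, its expected loss is at least $(1-\mathbb E\rho_i^2)/(2m)$. Pinsker's inequality and the chain rule for mutual information give

$$\frac12\sum_{i=1}^m\mathbb E\rho_i^2\le\sum_{i=1}^mI(b_i;W\mid b_{<i})\le S\ln2 .$$

Each pass therefore costs at least $(m-2S\ln2)/(2m)\ge1/4$ in expectation. Summing over the passes and averaging over the random string, some fixed choice of signs has expected regret at least $n/4$. ∎
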